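\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\dist}{\operatorname{dist}}

\title{How fast can forward stable algorithms run in parallel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a floating-point circuit of bounded fan-in needs depth $\Omega(\log^2 n)$ to solve $n\times n$ triangular systems forward stably in the coordinatewise relative error, and depth $\Omega(\log m\log n)$ for bandwidth $m\ge\log^2n$. These bounds are attained for nonnegative linear recurrences. The circuit may have any size and any finite precision, and it may subtract, divide, take square roots and compare. We assume an unbounded exponent range and exclude operations, such as the logarithm, that turn exponents into significands or conversely. The bound $\Omega(\log^2n)$ also holds for the determinant, the inverse, the matrix exponential, the Perron root and the smallest singular value.
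\end{abstract}
\maketitle

\section{Introduction}

Substitution solves a triangular system very stably, but it finds only one unknown at a time. Much of the early work on parallel numerical algorithms sought to shorten this chain of dependent operations; see the survey \cite{Heller}. The resulting picture can be summarized as follows.
\begin{enumerate}
\item With enough processors, a triangular system of order $n$ and bandwidth $m$ can be solved in $O(\log m\log n)$ steps \cite{ChenKuck,SamehBrent}. In exact arithmetic, a general matrix can be inverted in $O(\log^2n)$ steps \cite{Csanky}.
\item If only additions and multiplications of nonnegative numbers are allowed, the closely related product of $n$ matrices of order $n$ needs $\Omega(\log^2 n)$ steps \cite{ShamirSnir}.
\item Once subtraction is allowed, no lower bound above $\Omega(\log n)$ is known to us for any of these problems.
\end{enumerate}
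The gap between the last two items is a serious one, because cancellation can buy speed. For example, triangular Toeplitz systems can be solved in $O(\log n)$ steps using Fourier transforms \cite{Bini}. Highly parallel methods are often less stable than sequential ones \cite{Demmel,Higham95}, but such observations concern particular methods. They leave room for an algorithm that combines cancellation with scaling, pivoting and extra precision, and is both faster and stable.

Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} gave a definition of forward stability that covers all dimensions and precisions at once, and conditions under which stable steps can be composed. Their framework suggests a quantitative question: \emph{How short can a stable composition of elementary operations be? In particular, can a linear system be solved stably in $o(\log^2n)$ parallel steps?} We show that it cannot.

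\begin{theorem}[Informal version of Theorem \ref{th:depth} and Corollary \ref{cor:main}]\label{th:informal}
Let $\log^2n\le m\le n$. Consider floating-point circuits with unbounded exponents, built from arithmetic operations, square roots, comparisons and selections. The least depth of such a circuit that solves nonnegative linear recurrences of length $n$ and order $m$ forward stably is
\[
\Theta(\log m\,\log n).
\]
The lower bound holds for any number of processors and any finite precision. It holds even if the circuit only has to estimate one component of the solution within a prescribed factor, however large.
\end{theorem}

These recurrences are amenable in the sense of \cite{BNV}, and their condition number is at most $n^{3/2}$. Thus the obstruction is not ill conditioning. The lower bound is inherited by every solver for general linear systems that is forward stable in the sense of \cite{BNV}, or componentwise backward stable.

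\subsection{What is assumed?}
The result is unconditional, but it concerns a specific model and a specific kind of accuracy.
\begin{enumerate}
\item As in \cite{BNV}, there is no overflow or underflow. The hard inputs are powers of two. At precision $t$, their exponents have $O(\log^3n+\log t)$ bits.
\item Significands can be manipulated arbitrarily, but exponents cannot be read off as numbers or written from numbers. With such conversions, a circuit could apply any Boolean circuit to the bits of its input. Proving superlogarithmic depth bounds for explicit Boolean functions is a notorious open problem.
\item Errors are measured relative to the entries of the data. We claim nothing about algorithms that are only normwise backward stable. Compare \cite{BEM}, where determinants of normwise well-conditioned matrices are approximated by shallower circuits.
\end{enumerate}

\subsection{Outline and contributions}
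Section \ref{sec:related} reviews the method of Mulmuley on which we build, and explains why it does not apply directly. Section \ref{sec:model} defines floating-point circuits, recalls forward stability, and gives the classical upper bound.

Section \ref{sec:main} contains the main results. The new tool is Theorem \ref{th:count}, which limits the number of growth rates that a shallow floating-point circuit can reproduce. Combined with a family of recurrences having very many growth rates, it gives Theorem \ref{th:depth}.

Section \ref{sec:other} transfers the bound to five other matrix problems. Section \ref{sec:sum} shows, on the task of keeping a sum up to date, that stable computation can be provably slower than exact computation. Two technical proofs are deferred to the appendix. Logarithms are to base $2$ unless indicated otherwise.

\section{Mulmuley's approach}\label{sec:related}

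Suppose that the arc lengths of a graph are affine functions of a parameter $\lambda$. The length of a shortest path is then piecewise affine in $\lambda$, and Carstensen \cite{Carstensen} showed that it can have $n^{\Omega(\log n)}$ pieces. Mulmuley \cite{Mulmuley} turned such counts into lower bounds for parallel machines without bit operations. His argument is that a short computation can only cut a space of few parameters into few regions. Mulmuley and Shah \cite{MulmuleyShah} applied it to shortest paths.

Shortest paths can be encoded in sums of products by placing the lengths in the exponents, a device that goes back at least to Yuval \cite{Yuval}. It is therefore tempting to apply Mulmuley's method to linear systems. Two difficulties arise.
\begin{itemize}
\item The method needs the computed quantities to be polynomials of controlled degree in the parameters. After the encoding, the inputs are exponentials in $\lambda$, and this control is lost.
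\item Hrube\v{s} and Yehudayoff \cite{HY} do count the pieces for \emph{monotone} formulas. With exact subtraction, however, leading terms can cancel and expose lower terms, whose number is hard to bound. This is the difficulty behind the $\tau$-conjecture for Newton polygons \cite{KPTT}.
\end{itemize}

Our observation is that rounding removes both difficulties. Unless two terms of different growth rates have comparable sizes, a rounded sum has a single growth rate. It retains no lower terms for a later cancellation to expose. This is true at every finite precision, and for the rounding rules that computers actually use.

The other ingredient, Lemma \ref{lem:walk}, is a variant of the recursive constructions in \cite{Carstensen,MulmuleyShah,GR}, and its basic idea is theirs. We give a full proof because we need graphs that are much narrower than they are long.

\section{Parallel algorithms in floating-point arithmetic}\label{sec:model}

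\subsection{Floating-point circuits}
Let $\F_t$ consist of $0$ and the numbers $\pm j2^e$ with $j,e\in\Z$ and $2^{t-1}\le j<2^t$, and put $u=2^{-t}$. A \emph{rounding map of precision at most $t$} is a nondecreasing map $\fl:\R\to\F_{t'}$, for some $1\le t'\le t$, that fixes $\F_{t'}$ pointwise and satisfies $\fl(2x)=2\fl(x)$. All the usual rounding modes qualify.

\begin{definition}[Floating-point circuit]\label{def:circuit}
Let $k\ge3$. A \emph{circuit of precision $t$ and fan-in $k$} is a finite acyclic network of gates. Each gate has $r\le k$ real operands and is of one of three kinds.
\begin{enumerate}
\item[(G.1)] A \emph{homogeneous gate} returns $\psi(v_1,\dots,v_r)$. Here $\psi$ is any function for which there are integers $\gamma_i$ with
\[
\psi(4^{e_1}v_1,\dots,4^{e_r}v_r)=2^{\gamma_1e_1+\dots+\gamma_re_r}\,\psi(v_1,\dots,v_r)
\]
for all $v\in\R^r$ and $e\in\Z^r$.
\item[(G.2)] A \emph{sum gate} returns $\fl(v_1+\dots+v_r)$, where $\fl$ is a rounding map of precision at most $t$ that may depend on the gate.
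\item[(G.3)] A \emph{selection gate} returns $v_2$ if $v_1>0$, and $v_3$ otherwise.
\end{enumerate}
The \emph{depth} is the largest number of gates on a path.
\end{definition}

Homogeneous gates include constants, negation, absolute values, and exact or rounded products, quotients, integer powers and square roots. An undefined operation returns $0$. They also include every function of the signs and significands of the operands. A fused multiply-add is an exact product followed by a sum gate, and a comparison uses the sign of a rounded difference. Hence compensated summation, multiword arithmetic, equilibration and pivoting can all be expressed. Data-dependent addressing is charged as a tree of selections.

\begin{remark}
One may also let the whole computation branch on the sign of one computed value after every step. An algorithm of this kind with $D$ steps becomes a circuit of depth $2D$: run all the branches side by side, and choose the output with a tree of selections.
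\end{remark}

\subsection{Forward stability}
We use the definitions of \cite{BNV}. The distance $\dist(x,y)$ between two vectors with the same sign pattern is the Euclidean norm of $(\ln(x_i/y_i))_{x_i\neq0}$. It is infinite if the sign patterns differ. The condition number $\kappa(f,x)$ is the local Lipschitz constant of $f$ at $x$ for this distance, and $\tilde\kappa=1+\kappa$.

An algorithm $\hat f^u$ is \emph{forward stable} if there is a polynomial $a$ in the input and output dimensions such that
\begin{equation}\label{eq:fs}
u\le\frac1{a\,\tilde\kappa(f,x)}\quad\Longrightarrow\quad\dist\bigl(\hat f^u(x),f(x)\bigr)\le a\,\tilde\kappa(f,x)\,u .
\end{equation}
We allow a different circuit for every dimension and every precision.

For $y>0$, we say that $\hat y$ is \emph{within a factor $M$} of $y$ if $M^{-1}\le\hat y/y\le M$. Our lower bounds use only one consequence of \eqref{eq:fs}. On a set of inputs where $\kappa$ is bounded, and for all sufficiently small $u$, every positive component of $f(x)$ is computed within a factor $3$.

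\subsection{Linear recurrences}
A \emph{nonnegative recurrence} of length $n$ and order $m$ is
\begin{equation}\label{eq:rec}
x_i=b_i+\sum_{\max(1,i-m)\le j<i}a_{ij}x_j,\qquad 1\le i\le n,\qquad a_{ij},b_i\ge0 .
\end{equation}
Equivalently, $Lx=b$, where $L=I-A$ is a unit lower triangular M-matrix of bandwidth $m$.

Each $x_i$ is a polynomial in the data with nonnegative coefficients and degree at most $n$. If every datum changes by a factor in $[e^{-\epsilon},e^\epsilon]$, then $x_i$ changes by a factor in $[e^{-n\epsilon},e^{n\epsilon}]$. Hence $\kappa\le n^{3/2}$ everywhere. The following upper bound is classical \cite{ChenKuck,SamehBrent}.

\begin{proposition}\label{prop:upper}
For $3\le k\le m$, problem \eqref{eq:rec} has forward stable circuits of fan-in $k$ and depth $O(\log m\log n/\log k)$.
\end{proposition}
\begin{proof}
Put $v_i=(x_i,\dots,x_{i-m+1},1)^T$, with $x_j=0$ for $j\le0$. Then $v_i=C_iv_{i-1}$, where the entries of $C_i$ are data, zeros and ones. So $x_i$ is an entry of $C_i\cdots C_1$. Evaluate each of these products along a balanced binary tree, rounding to nearest.

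One matrix product has depth $\nu=1+\lceil\log_k(m+1)\rceil$. All numbers are nonnegative, so the product adds at most $2u\nu$ to the sum of the entrywise logarithmic errors of its two factors. Including the rounding of the data, each $x_i$ has logarithmic error at most $2un(\nu+1)$. Zero components are computed exactly.
\end{proof}

\section{The depth of forward stable algorithms}\label{sec:main}

We run a circuit on inputs that depend on an integer $z$. A \emph{monomial} is a function $z\mapsto c\,2^{\beta z}$ with $c\in\R$ and $\beta\in\Z$, and we call $\beta$ its \emph{slope}. The zero function may be given any slope.

\subsection{The counting theorem}
Fix $t$ and $k$, and put $R=t+2+\log k$. Given a finite set $\mathcal E\subset\R$, whose points we call \emph{events}, the \emph{cells} of $\mathcal E$ are the connected components of
\[
\R\setminus\bigcup_{e\in\mathcal E}[e-R,e+R].
\]
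There are at most $|\mathcal E|+1$ cells. The next lemma is the only place where rounding matters.

\begin{lemma}\label{lem:sum}
Let $v_1,\dots,v_r$ be monomials with $r\le k$, and let $\fl$ be a rounding map of precision at most $t$. There is a set of fewer than $2k^2$ events such that, on the integers of each cell, $\fl(v_1+\dots+v_r)$ is a monomial whose slope is that of some $v_i$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sum}.
\end{proof}

The precision affects the radius $R$, but not the number of events. This is why the following bound on the depth does not involve $t$.

\begin{theorem}[Counting theorem]\label{th:count}
Consider a circuit of precision $t$, fan-in $k$ and depth $D$, whose inputs are monomials with slopes divisible by $2^D$. Let $y(z)$ be one of its outputs. Let $M\ge1$, and let $J_1,\dots,J_\rho$ be disjoint sets, each consisting of $\Lambda$ consecutive integers, where
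\[
\Lambda\ge\max(2R,\;8\log M+5).
\]
Let $g$ coincide on each $J_\nu$ with a positive monomial of slope $\beta_\nu$, and assume that the $\beta_\nu$ are distinct. If $y(z)$ is within a factor $M$ of $g(z)$ for at least half of the $z\in\bigcup_\nu J_\nu$, then
\[
\rho\le9k^{4D}.
\]
\end{theorem}
\begin{proof}
We claim that each node at depth $j$ has a set of at most $k^{4j}-1$ events with the following property. On the integers of each cell, the value of the node is a monomial with slope divisible by $2^{D-j}$. Inputs satisfy the claim with no events.

Consider a gate at depth $j\ge1$, and put $E=k^{4(j-1)}-1$. The events of its operands together number at most $kE$, so they define at most $kE+1$ cells. On each of these cells the operands are monomials $c_i2^{\beta_iz}$, with every $\beta_i$ divisible by $2^{D-j+1}$.
\begin{itemize}
\item A homogeneous gate returns $\psi(c_1,\dots,c_r)\,2^{\beta z}$ with $\beta=\sum_i\gamma_i\beta_i/2$.
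\item A selection gate returns the same operand throughout the cell, because a monomial has constant sign.
\item A sum gate needs at most $2k^2-1$ further events for this cell, by Lemma \ref{lem:sum}.
\end{itemize}
The total number of events, plus one, is therefore at most
\[
2k^2(kE+1)\le k^4(E+1)=k^{4j}.
\]
This proves the claim.

Let $\mathcal E$ be the set of events of the output. Call $z$ \emph{good} if $y(z)$ is within a factor $M$ of $g(z)$. Call $J_\nu$ good if at least a quarter of its points are good. By hypothesis, at least $\rho/3$ of the $J_\nu$ are good.

Since $\Lambda\ge2R$, the convex hulls of at most two of the $J_\nu$ meet any given interval $[e-R,e+R]$. So all but at most $2|\mathcal E|$ of the good $J_\nu$ lie inside a cell.

Suppose that a good $J_\nu$ lies in a cell on which $y$ has slope $\beta$. It contains two good points at distance at least $\Lambda/4-1$. Comparing $y/g$ at these points gives
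\[
|\beta-\beta_\nu|\,(\Lambda/4-1)\le2\log M .
\]
Thus $|\beta-\beta_\nu|<1$, which means $\beta=\beta_\nu$. As the $\beta_\nu$ are distinct, each cell contains at most one good $J_\nu$. We conclude that $\rho/3\le3|\mathcal E|+1\le3k^{4D}$.
\end{proof}

\subsection{Walks with many optimal costs}\label{sec:walks}
Fix integers $q\ge2$ and $h\ge1$, and put
\[
\Delta_j=(8q)^{-j},\qquad B=3^hq,\qquad K=40B(8q)^h,\qquad W_j=K^{-j}.
\]
We consider walks on $\Z$ whose costs depend on a real parameter $\lambda$. In each step the walker is at some state $s$ and chooses $r\in\{0,\dots,q-1\}$. There are two kinds of steps of \emph{level} $j$.
\begin{itemize}
\item The step $\mathrm{Up}_j(w)$ moves to $s+r$ and costs
$W_j(\tfrac12\Delta_jr^2-\lambda r)+ws\Delta_jr$.
\item The step $\mathrm{Down}_j$ moves to $s-r$ and costs
$W_j(\tfrac12\Delta_jr^2-\lambda r)$.
\end{itemize}
For $w\in\R$, let $\Gamma_0(w)$ be the empty sequence of steps, and let $\Gamma_j(w)$ be the concatenation
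\begin{equation}\label{eq:gamma}
\Gamma_{j-1}(w-W_j),\quad\mathrm{Up}_j(w),\quad\Gamma_{j-1}(2W_j),\quad\mathrm{Down}_j,\quad\Gamma_{j-1}(-W_j).
\end{equation}
Thus $\Gamma_j(w)$ has $3^j-1$ steps. We write $\ell=3^h-1$.

For a string of digits $d\in\{0,\dots,q-1\}^h$, define
\[
p_j=\sum_{i\le j}d_i\Delta_i,\qquad I_d=[p_h,\;p_h+\Delta_h/8].
\]
The intervals $I_d$ are disjoint subsets of $[0,1/4]$. The \emph{$d$-walk} chooses $r=d_j$ in every step of level $j$. Started at $0$, the $d$-walk through $\Gamma_h(0)$ stays in $\{0,\dots,hq-1\}$ and ends at $0$.

The purpose of \eqref{eq:gamma} is to make the cheapest walk read off the digits of $\lambda$. The three inner sequences charge $W_jp_{j-1}$ for each unit chosen at level $j$. The steps of level $j$ therefore respond to the remainder $\lambda-p_{j-1}$, although the state is too small to store $p_{j-1}$.

\begin{lemma}\label{lem:walk}
Let $\lambda\in I_d$, and consider walks through $\Gamma_h(0)$ that start at $0$.
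\begin{enumerate}
\item[(i)] Every step from a state with $|s|\le B$ has cost of modulus at most $1/(4\ell)$.
\item[(ii)] The cost $F_d(\lambda)$ of the $d$-walk is affine in $\lambda$, and different strings $d$ give different slopes.
\item[(iii)] Every other walk costs at least $F_d(\lambda)+W_h\Delta_h/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:walk}.
\end{proof}

\subsection{The depth theorem}
We now place these costs in the exponents of a recurrence.

\begin{theorem}[Depth theorem]\label{th:depth}
Let $q\ge2$ and $h\ge1$ satisfy $2hq\le m$ and $3^hhq\le n$. Let $t\ge1$, $k\ge3$ and $M\ge1$. There is a finite family of recurrences \eqref{eq:rec} with the following properties.
\begin{enumerate}
\item[(i)] All nonzero data are powers of two, with exponents between $0$ and
\[
2^{O(h^2\log q)}(n+t+\log k+\log M).
\]
\item[(ii)] The vector $b$ is a unit vector, and $x_n$ is the largest entry of $L^{-1}$. In particular, $x_n=\|x\|_\infty$.
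\item[(iii)] Every circuit of precision $t$ and fan-in $k$ that computes $x_n$ within a factor $M$ on at least half of the family has depth
\[
D\ge\frac{h\log q-\log9}{4\log k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda$ be the least integer not smaller than $n$, $2R$ and $8\log(2M)+5$. Put
\[
S=2^{\lceil h\log q\rceil},\qquad Q=2K^h(8q)^h,\qquad Z=8(8q)^h\Lambda,\qquad T=SQZ.
\]
We set $\lambda=z/Z$. The left endpoint of $ZI_d$ is an integer, and the length of $ZI_d$ is $\Lambda$. Let $J_d$ consist of the first $\Lambda$ integers in $ZI_d$. The family has one member for each $z\in\bigcup_dJ_d$.

The unknowns are indexed by a source $(0,0)$ and by the pairs $(i,s)$ with $1\le i\le\ell$ and $0\le s<hq$. There are at most $3^hhq\le n$ of them. Order them by increasing $i$, and then by decreasing $s$. Prepend unknowns with zero data so that the total is $n$. The last unknown is then $(\ell,0)$.

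Let $b$ be the unit vector of the source. Suppose that the $i$th step of $\Gamma_h(0)$ can move from $s$ to $s'$ at cost $c(\lambda)$, and that $(i-1,s)$ and $(i,s')$ are both unknowns. Then we put
\[
a_{(i,s'),(i-1,s)}=2^{\,T(1-c(z/Z))}.
\]
All other entries of $A$ are zero. The bandwidth is less than $2hq\le m$.

Both coefficients of the affine function $Qc(\lambda)$ are integers. Hence the exponent above is an affine function of $z$ with integer coefficients, and its slope is divisible by $S$. By Lemma \ref{lem:walk}(i), it lies between $0$ and $2T$. Since $\log K=O(h\log q)$, this proves (i).

An entry of $L^{-1}=I+A+A^2+\cdots$ is the total weight of the walks between two unknowns, where the weight of a walk is the product of its coefficients. There are at most $q^\ell\le2^n$ such walks. For $z\in J_d$, the $d$-walk contributes to $x_n$ the weight
\[
g(z)=2^{\,T(\ell-F_d(z/Z))}\ge2^{\,T(\ell-1/4)}.
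\]
We bound all the other weights.
\begin{itemize}
\item Any other walk with $\ell$ steps starts at the source. By Lemma \ref{lem:walk}(iii), its weight is at most $2^{-TW_h\Delta_h/8}g(z)=2^{-SZ/4}g(z)$.
\item A walk with fewer than $\ell$ steps has weight at most $2^{T(\ell-3/4)}\le2^{-T/2}g(z)$.
\end{itemize}
Both bounds are at most $2^{-2n}g(z)$. It follows that
\begin{equation}\label{eq:xn}
g(z)\le x_n\le2g(z),
\end{equation}
and that all other entries of $L^{-1}$ are at most $g(z)$. This proves (ii).

For (iii), we may assume $D\le\lceil h\log q\rceil$, since otherwise there is nothing to prove. The inputs are then monomials with slopes divisible by $2^D$. On each of the $q^h$ sets $J_d$, the function $g$ is a monomial, and these monomials have distinct slopes by Lemma \ref{lem:walk}(ii). By \eqref{eq:xn}, the output is within a factor $2M$ of $g$ at half or more of the points. Theorem \ref{th:count} gives $q^h\le9k^{4D}$.
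\end{proof}

\begin{corollary}\label{cor:main}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $\log^2n\le m\le n$ and $3\le k\le m$. A circuit of fan-in $k$ and any finite precision has depth at least
\[
c\,\frac{\log m\,\log n}{\log k}
\]
if it achieves any one of the following on all recurrences \eqref{eq:rec}:
\begin{enumerate}
\item[(a)] it computes $x_n$, whenever $x_n>0$, within some factor independent of the data;
\item[(b)] it computes $\hat x$ with $\|\hat x-x\|_\infty\le\frac12\|x\|_\infty$;
\item[(c)] it computes $\hat x$ with componentwise relative backward error at most $1/(8n)$ in $L$ and $b$.
\end{enumerate}
In particular, for all sufficiently small $u$, the least depth of a forward stable algorithm for \eqref{eq:rec} is $\Theta(\log m\log n/\log k)$.
\end{corollary}
\begin{proof}
Put $m'=\min(m,\sqrt n)$, $h=\lfloor\log_3\sqrt n\rfloor$ and $q=\lfloor m'/(2h)\rfloor$. Then $2hq\le m$ and $3^hhq\le n$. For large $n$ we have $m'\ge\log^2n$, so that $q\ge\sqrt{m'}\ge m^{1/4}$. Thus $h\log q=\Omega(\log m\log n)$, and Theorem \ref{th:depth} settles case (a).

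In cases (b) and (c), $\hat x_n$ is within a factor $2$ of $x_n$ on the family of that theorem. For (b), this follows from $x_n=\|x\|_\infty$. For (c), let $\epsilon=1/(8n)$. The perturbation changes the positive contribution of each walk by a factor of at most $((1+\epsilon)/(1-\epsilon))^n<2$.

Finally, $\kappa\le n^{3/2}$, so forward stability implies (a) for all sufficiently small $u$. Proposition \ref{prop:upper} gives the matching upper bound.
\end{proof}

Taking $k=3$ gives Theorem \ref{th:informal}. Taking $k=m=n$ shows that $\Omega(\log n)$ rounds remain necessary when sums and products of $n$ terms take unit time.

\begin{remark}
Randomization does not help. Suppose that a random circuit of depth $D$ succeeds with probability at least $1/2$ on every input. Then some choice of its random data succeeds on half of the family. This covers stochastic rounding, which is a rounding map once its random threshold is fixed.
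\end{remark}

\begin{remark}
Multiplying $A$ by a constant $\theta>0$ multiplies $x_n$ by $\theta^\ell$. So the lower bound in case (a) persists when the inputs are restricted to $\|A\|_\infty\le1/2$, where $L$ is also normwise well conditioned.
\end{remark}

\section{Other problems with the same lower bound}\label{sec:other}

The next result concerns circuits of any fixed fan-in, at any precision fine enough for \eqref{eq:fs} to apply to inputs with $\kappa\le2n^2$.

\begin{corollary}
Every forward stable algorithm for one of the following functions of an $n\times n$ matrix has depth $\Omega(\log^2n)$: the inverse, the determinant, the smallest singular value, the exponential, and the Perron root of a nonnegative matrix.
\end{corollary}
\begin{proof}
Use the family of Theorem \ref{th:depth} with $m=n$, and write $b=e_j$. The family exists for every prescribed factor $M$. So it is enough to recover $x_n$ from each function, within a factor depending only on $n$ and with $O(1)$ extra depth, at inputs where $\kappa\le2n^2$.

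\emph{Inverse.} We have $x_n=(L^{-1})_{nj}$. Each entry of $L^{-1}$ is a sum of positive terms, and each term is a product of at most $2n$ moduli of entries of $L$ or their reciprocals. Hence $\kappa\le2n^2$.

\emph{Determinant.} By Cramer's rule, $x_n$ is the determinant of $L$ with its last column replaced by $b$. The nonzero terms of this determinant are the weights of the walks, which are positive. Hence $\kappa\le n$.

\emph{Smallest singular value.} By Theorem \ref{th:depth}(ii),
\[
x_n\le\sigma_{\min}(L)^{-1}=\|L^{-1}\|_2\le nx_n.
\]
The spectral norm is monotone on nonnegative matrices, so $\kappa\le2n$.

\emph{Exponential.} Every walk from $j$ to $n$ has $\ell$ steps, so $(e^A)_{nj}=x_n/\ell!$. As $A$ is strictly triangular, the entries of $e^A$ are polynomials of degree less than $n$ with nonnegative coefficients. Hence $\kappa\le n^2$.

\emph{Perron root.} The characteristic polynomial of $A+e_je_n^T$ is $\mu^n-x_n\mu^{n-\ell-1}$. Its Perron root $\varrho$ therefore satisfies $\varrho^{\ell+1}=x_n$, and this power is one homogeneous gate. The Perron root is monotone and homogeneous of degree one, so $\kappa\le1$.
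\end{proof}

The argument for $\sigma_{\min}$ also applies to condition estimation. Merely finding the order of magnitude of $\|L^{-1}\|_2$ takes depth $\Omega(\log^2n)$.

\section{A forgetful sum}\label{sec:sum}

The preceding bounds do not show that stable computation is slower than exact computation, because the exact depth of these problems is unknown. For sequential updating, Lemma \ref{lem:sum} does give such a separation.

Positive numbers $x_1,\dots,x_n$ are given, and a user deletes them one at a time in an order that is not announced in advance. Before each deletion, the sum of the remaining numbers must be reported. Every such sum has condition number at most $1$. In exact arithmetic, $2n$ operations suffice: form the total and subtract each deleted number. A summation tree is forward stable, but it uses $\Theta(n\log n)$ operations.

A \emph{program} for this task is a finite tree. Its nodes are gates as in Definition \ref{def:circuit}, applied to inputs or earlier results, together with tests $v>0$, outputs, and branchings on the user's next request. Only gates and tests are charged.

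\begin{theorem}
Suppose that a program of finite precision and fan-in $k$ reports every sum within a fixed factor, for all inputs that are powers of two and all orders of deletion. Then some run uses at least $\log(n!)/\log k$ gates and tests.
\end{theorem}
\begin{proof}
We reduce to the counting argument for sorting. Let $N$ be the largest cost of a run. A \emph{record} lists the result of each test along a path, and chooses one operand of each sum gate and each selection gate. It consists of at most $N$ choices with at most $k$ options each.

Given the requests and a record, attach a vector in $\mathbb Q^n$ to every value. The input $x_i$ gets the unit vector $e_i$. A homogeneous gate whose operands have vectors $f_1,\dots,f_r$ gets $\sum_i\gamma_if_i/2$. Any other gate gets the vector of its chosen operand. Only a finite set $\mathcal V$ of vectors arises in this way.

Choose $\beta\in\Z^n$ whose entries are positive multiples of $2^N$, such that $f\mapsto\langle f,\beta^\sigma\rangle$ is injective on $\mathcal V$ for every rearrangement $\beta^\sigma$ of $\beta$. This only requires avoiding finitely many hyperplanes.

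For each permutation $\sigma$, take $x_i=2^{\beta_i^\sigma z}$ and delete the numbers in decreasing order. Apply Lemma \ref{lem:sum} to one operation after another. For all large $z$, the run follows a single path, and there is a record under which each value with vector $f$ is a monomial of slope $\langle f,\beta^\sigma\rangle$.

Each reported sum is within a fixed factor of the largest remaining $x_i$. Letting $z\to\infty$ shows that its vector is $e_i$. So the record and the past requests determine the next request, and by induction the record determines $\sigma$. Hence $n!\le k^N$.
\end{proof}

For bounded fan-in, the summation tree is therefore optimal up to a constant factor. With unbounded exponents, no finite amount of extra precision makes downdating stable at constant cost per deletion.

\section{Conclusions}

The classical depth $O(\log m\log n)$ for linear recurrences cannot be improved by a forward stable floating-point circuit when $m\ge\log^2n$. The reason is that a rounded sum keeps only one growth rate, so a circuit of bounded fan-in and depth $D$ can follow only $2^{O(D)}$ of them. Like amenability and compatibility in \cite{BNV}, the number of growth rates is a property of the problem alone. Theorem \ref{th:count} thus yields a depth bound for any well-conditioned problem in which many of them can be exhibited.

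Our argument does not settle the depth of these problems in exact arithmetic, for normwise backward stable algorithms, or for inputs whose exponents are bounded by a fixed small power of $n$. It also leaves open the optimal depth for very narrow bands.

\appendix
\section{Proofs of the technical results}

\subsection{Proof of Lemma \ref{lem:sum}}\label{app:sum}
Combine the terms of equal slope and discard those that vanish. If nothing remains, the sum is zero and no events are needed. Otherwise the sum is
\[
s(z)=\sum_ic_i2^{\beta_iz},
\]
with at most $k$ terms, nonzero $c_i$ and distinct integers $\beta_i$. We regard $s$ as a function of a real variable.

The upper envelope of the lines $\log|c_i|+\beta_iz$ has at most $k$ pieces. Declare its at most $k-1$ breakpoints to be events. Consider one piece, on which the largest term is $c\,2^{\beta z}$. Any other line lies weakly below the envelope at the endpoints of the piece, and its slope differs from $\beta$ by at least $1$. At distance more than $R$ from the endpoints, it therefore lies at least $R$ below the envelope. At such points,
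\[
|2^{-\beta z}s(z)-c|\le k2^{-R}|c|=2^{-t-2}|c| .
\]

Let $H$ be the closed interval with center $c$ and radius $2^{-t-2}|c|$. Two distinct nonzero elements of $\F_t$ differ by more than $2^{-t}$ times the smaller modulus. So $H$ contains at most one element of $\F_t$. Since $\fl$ is nondecreasing and fixes its range, it takes at most three values on $H$. It is thus constant on each interval that remains after removing at most two points $\theta$ from $H$.

For each such $\theta$, the function $2^{-\beta z}s(z)-\theta$ is an exponential sum with at most $k$ terms. By Rolle's theorem, it either vanishes identically or has at most $k-1$ real zeros. In the latter case, declare the zeros to be events. Doing this for every piece gives at most $(k-1)+2k(k-1)<2k^2$ events in all.

On each cell, $\fl(2^{-\beta z}s(z))$ is now a constant $c'$. For integer $z$ in the cell, the identity $\fl(2x)=2\fl(x)$ gives $\fl(s(z))=c'2^{\beta z}$.\qed

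\subsection{Proof of Lemma \ref{lem:walk}}\label{app:walk}
Fix $d$ and $\lambda\in I_d$. Summing a geometric series gives $0\le p_j\le1/8$ and
\[
\lambda-p_{j-1}=\Delta_j(d_j+\eta_j),\qquad0\le\eta_j\le1/4 .
\]
Define $\phi_j(r)=W_j\bigl(\tfrac12\Delta_jr^2-(\lambda-p_{j-1})r\bigr)$. For an integer $r\ne d_j$,
\begin{equation}\label{eq:gap}
\phi_j(r)-\phi_j(d_j)=W_j\Delta_j\bigl(\tfrac12(r-d_j)^2-\eta_j(r-d_j)\bigr)\ge\tfrac14W_j\Delta_j .
\end{equation}
In particular, $\phi_j(d_j)\le\phi_j(0)=0$.

If $|w|\le2W_{j+1}$, then the three inner parameters in \eqref{eq:gamma} have modulus at most $2W_j$. So every $\Gamma_j(w)$ occurring in $\Gamma_h(0)$ has $|w|\le2W_{j+1}$. For such $w$, a step of level $j$ from a state with $|s|\le B$ has cost of modulus at most
\begin{equation}\label{eq:step}
\tfrac14W_jq+\tfrac14W_{j+1}B\le\tfrac12W_jB .
\end{equation}
Since $W_jB/2\le B/(2K)\le1/(4\ell)$, this proves (i).

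Put $G_0=0$, $G_j=3G_{j-1}+2\phi_j(d_j)$ and $\mu_j=W_j\Delta_j/8$. We prove the following claim by induction on $j\le h$.

\smallskip
\emph{Let $|w|\le2W_{j+1}$ and $|s|+q(3^j-1)\le B$. The $d$-walk through $\Gamma_j(w)$ that starts at $s$ returns to $s$ and costs $G_j+wsp_j$. Every other walk from $s$ costs at least $\mu_j$ more.}
\smallskip

For $j=0$ there is only the empty walk. Let $j\ge1$, and take any walk from $s$. All its states have modulus at most $B$, and its three inner parts satisfy the hypotheses of the claim for $j-1$. Let $r$ and $r'$ be its choices in the two steps of level $j$.

Suppose first that all three inner parts are $d$-walks. They start at $s$, $s+r$ and $s+r-r'$, so together they cost
\begin{multline*}
3G_{j-1}+p_{j-1}\bigl((w-W_j)s+2W_j(s+r)-W_j(s+r-r')\bigr)\\
=3G_{j-1}+p_{j-1}\bigl(ws+W_j(r+r')\bigr).
\end{multline*}
Adding the two steps of level $j$, the whole walk costs
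\[
3G_{j-1}+ws(p_{j-1}+\Delta_jr)+\phi_j(r)+\phi_j(r').
\]
For $r=r'=d_j$, this equals $G_j+wsp_j$, and the walk ends at $s$. For any other pair $(r,r')$, by \eqref{eq:gap}, the cost is larger by at least
\[
\tfrac14W_j\Delta_j-2W_{j+1}B\Delta_jq\ge\mu_j,
\]
because $K\ge16Bq$.

Suppose next that some inner part is not a $d$-walk, so that $j\ge2$. Each inner part costs at least $G_{j-1}-W_jB/4$, and one of them costs at least $\mu_{j-1}$ more than this. By \eqref{eq:step}, the whole walk costs at least
\[
3G_{j-1}+\mu_{j-1}-2W_jB.
\]
The $d$-walk costs at most $3G_{j-1}+W_jB$, since $\phi_j(d_j)\le0$. Moreover,
\[
\mu_{j-1}=KW_j\Delta_{j-1}/8\ge5W_jB.
\]
The difference between the two costs is therefore at least $2W_jB\ge\mu_j$. This proves the claim.

Taking $j=h$ and $w=s=0$ gives (iii), with $F_d(\lambda)=G_h$. As a function of $\lambda$, this is affine with slope
\[
-2\sum_{j=1}^h3^{h-j}W_jd_j=-2\cdot3^h\sum_{j=1}^hd_j(3K)^{-j}.
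\]
Since $3K>q$, the slope determines $d$. This proves (ii).\qed

\end{document}
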